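# The Price of Low-Dimensional Inference in Energy Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy network predicts by maximizing an energy over a set in $\mathbb R^k$, and the energy may depend on arbitrarily many learned scores. We determine how far calibration guarantees for such networks can be pushed. When the maximizer is unique and the generalized Fenchel-Young loss is convex, the smallest possible worst-case regret after training equals a topological width of the target loss, whatever the number of scores. For the zero-one loss with $k\ge2$ and at least $k+3$ classes, this regret is exactly $1/\lfloor (k+3)/2\rfloor$. For multilabel classification on $[0,1]^k$, concave energies with a free unary term have regret at least $1/2$, while a suitable linear-concave energy with $O(k^3)$ scores has regret at most $3/k$. For the pairwise disagreement loss on $m$ binary variables, the optimal regret is $\Theta(m/k)$ when $m\le k\le cm^2$, for a constant $c>0$. It therefore stays above a constant on the cube. Both lower bounds extend to stationary points of nonconvex losses.

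## 1 Introduction

Energy networks, such as structured prediction energy networks (SPENs) [2] and input-convex networks [1], involve two dimensions. A model outputs $d$ scores, these scores define an energy, and inference maximizes that energy over a set in $\mathbb R^k$. With the bilinear pairing behind ordinary Fenchel-Young losses [5], the **score dimension** $d$ equals the **inference dimension** $k$. Blondel, Llinares-López, Dadashi, Hussenot and Geist [4] removed this restriction. They introduced generalized Fenchel-Young losses and proved a calibration inequality for energies that are linear in the scores and concave in the output. Their pairwise model has about $k^2$ scores, yet inference is a concave problem on $[0,1]^k$. Can a rich enough concave energy make such a small problem calibrated for a target loss that depends on label interactions?

Existing lower bounds do not answer this question. A calibrated convex surrogate for $n$-class classification needs $n-1$ scores [15], and similar bounds are known for other losses [8, 18]. These results concern $d$, which an energy network may take as large as it likes. The closest work to ours is by Nueve et al. [13], who embed classes in a low-dimensional polytope and describe where a squared loss fails to be calibrated. There, the optimal prediction is the mean of the embedded label. Finocchiaro et al. [9] study the dimension needed to recover a discrete decision from a Lipschitz elicitable statistic.

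We show that a linear-concave energy can learn any **continuous** statistic of the label distribution with values in the output set, to any accuracy, and that it can do no better. Finding the best network thus becomes a problem in topology. We solve that problem exactly for one basic loss and up to constants for another.

- Following the preliminaries (§2), we prove that the smallest **regret floor** in inference dimension $k$ is a **width** of the target loss (§3).
- We compute this width for the **zero-one loss**, for all $n$ and $k$, and show that a free unary term prevents a network from approaching it (§4).
- We determine its order for the **pairwise loss**, and clarify the scope of the guarantee of [4] for the pairwise model (§5).
- We extend both lower bounds to **nonconvex** losses (§6).

## 2 Background

**Energy networks.** Let $\mathcal C\subset\mathbb R^k$ be compact and convex, and let the label set $\mathcal Y$ consist of $n\ge2$ distinct points of $\mathcal C$. Let $\mathcal V\subseteq\mathbb R^d$ be a nonempty convex set of scores. Given a continuous energy $\Phi:\mathcal V\times\mathcal C\to\mathbb R$ and a continuous regularizer $\Omega:\mathcal C\to\mathbb R$, the prediction and the generalized Fenchel-Young loss [4] are

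$$
p(v)=\operatorname*{argmax}_{p\in\mathcal C}\ \Phi(v,p)-\Omega(p),\qquad
L^\Phi_\Omega(v,y)=\max_{p\in\mathcal C}\big[\Phi(v,p)-\Omega(p)\big]+\Omega(y)-\Phi(v,y)\ge0 .
$$

We call the network **well-posed** if the maximizer is always unique. In that case $v\mapsto p(v)$ is continuous, by Berge's maximum theorem. We call it **admissible** if, in addition, the loss is convex in $v$. Every linear-concave energy (linear in $v$, concave in $p$) with a strictly convex regularizer is admissible. Norms without a subscript are Euclidean.

**Excess risks.** Fix a target loss $L:\mathcal Y\times\mathcal Y\to[0,1]$. Let $\triangle$ be the simplex of distributions on $\mathcal Y$, with vertices $e_y$. For $q\in\triangle$, put $R(v,q)=\mathbb E_qL^\Phi_\Omega(v,Y)$ and

$$
\delta_L(a,q)=\mathbb E_qL(a,Y)-\min_{a'}\mathbb E_qL(a',Y),\qquad
\delta_\Phi(v,q)=R(v,q)-\inf_{v'\in\mathcal V}R(v',q).
$$

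We refer to $\delta_L$ as the regret. As in [4], the final label is decoded from $p(v)$. We allow any decoder $D:\mathcal C\to\mathcal Y$.

**Regret floor.** The floor of a network and a decoder is

$$
\lim_{\eta\downarrow0}\ \sup\big\{\delta_L(D(p(v)),q):\ \delta_\Phi(v,q)\le\eta\big\}.
$$

This is the worst regret that survives minimization of the surrogate risk; compare the approximate consistency of [14, 18]. A calibration inequality $\delta_L^2\le K\delta_\Phi$, such as [4, Proposition 4], implies that the floor is zero. The floor is always witnessed by a single distribution $q$ (Appendix A.2), so a positive floor rules out consistency even when there is only one input.

## 3 Regret floors and widths

**Definition.** Suppose that we know $q$, but must compress it continuously to $k$ numbers before choosing a label. The resulting regret defines the **width**

$$
w_k(L)=\inf_{h,D}\ \sup_{q\in\triangle}\ \delta_L(D(h(q)),q),
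$$

where $h:\triangle\to\mathbb R^k$ is continuous and $D:\mathbb R^k\to\mathcal Y$ is arbitrary. This is an analogue, for decisions, of the manifold widths of DeVore, Howard and Micchelli [7].

**Learning an arbitrary statistic.** Our constructions use the following assumption.

> **(P)** $\mathcal C$ is a $k$-dimensional polytope, and every label is a vertex of $\mathcal C$.

It holds for $\{0,1\}^k\subset[0,1]^k$, and it can be arranged for any $n$ when $k\ge2$. We use scores $v=(u,s)\in\mathbb R^k\times\mathbb R_+^{\mathcal Y}$ and

$$
\Phi(v,p)=\langle u,p\rangle-\sum_{y\in\mathcal Y}s_y\,b_y(p),\qquad \Omega(p)=\tfrac12\|p\|^2, \tag{1}
$$

where each $b_y$ is the squared positive part of an affine function. This is a smooth linear-concave energy with one hidden layer.

**Proposition 1 (Realization).** *Assume (P). Let $\psi:\mathcal Y\to\mathbb R^j$, $\mathcal M=\operatorname{conv}\psi(\mathcal Y)$ and $\mu(q)=\mathbb E_q\psi(Y)$. For every continuous $H:\mathcal M\to\mathcal C$ and every $\eta>0$, there is a network of the form (1), with compact convex $\mathcal V$, that has the following properties.*

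1. **Prediction:** *$\|p(v)-H(\mu(q))\|\le\eta+\sqrt{2\delta_\Phi(v,q)}$ for all $v\in\mathcal V$ and $q\in\triangle$.*
2. **Score dimension:** *$\mathcal V$ spans a subspace of dimension at most $k+j+2$.*
3. **Zero loss:** *if $H(\psi(y))=y$, then some $v\in\mathcal V$ has $p(v)=y$ and $L^\Phi_\Omega(v,y)=0$.*

Taking $\psi(y)=e_y$ gives every continuous map $\triangle\to\mathcal C$. The proof (Appendix A.1) exploits the fact that the loss evaluates the energy only at the labels and at the maximizer. The hidden units act near the labels, where they implement Brier's quadratic scoring rule. The score $u$ positions the maximizer, and the set $\mathcal V$ ties $u$ to $s$.

**Proposition 2 (The optimal floor is the width).** *Let $L$ be any target loss.*

1. **Lower bound:** *every admissible network with $\mathcal C\subset\mathbb R^k$ has floor at least $w_k(L)$, for every decoder and every score dimension.*
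2. **Upper bound:** *assume (P). For every $\varepsilon>0$, there are a network of the form (1), a Borel decoder and $K<\infty$ such that, for all $v$ and $q$,*
$$
\delta_L(D(p(v)),q)\le w_k(L)+\varepsilon+K\,\delta_\Phi(v,q). \tag{2}
$$
3. **Uniqueness is needed:** *there are an energy with $k=1$, linear in $v$ but not concave in $p$, and a decoder such that $\delta_L(D(p),q)\le2\sqrt{\delta_\Phi(v,q)}$ for every maximizer $p$.*

See Appendix A.2 for the proof. Averaging (2) over inputs gives the same inequality for population excess risks. Items 1 and 2 show that neither the shape of the polytope nor the assignment of labels to its vertices affects the optimal floor. In item 3, inference amounts to enumerating all labels.

## 4 The zero-one loss

**The exact floor.** Let $L_{01}(a,y)=\mathbf 1[a\ne y]$, so that $\delta_L(a,q)=\|q\|_\infty-q_a$. On $\{0,1\}^k$, this is one minus the subset accuracy.

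**Proposition 3 (Width of the zero-one loss).** *Let $k\ge1$ and $t=\lfloor(k+3)/2\rfloor$.*

1. **Exact value:**
$$
w_k(L_{01})=\begin{cases}0& n\le k+1,\\ 1/(k+1)& n=k+2,\\ 1/t& n\ge k+3.\end{cases}
$$
2. **Few scores suffice:** *assume (P) and let $0<\varepsilon\le1/4$. Some network of the form (1), with score dimension at most $k+2+\lceil4\varepsilon^{-2}\ln n\rceil$, has a decoder and a constant $K$ such that*
$$
\delta_L(D(p(v)),q)\le 1/t+4\varepsilon+K\,\delta_\Phi(v,q)\quad\text{for all } v,q.
$$
*This network can attain zero loss on each label.*

Appendix A.3 contains the proof. The lower bound adds one constraint to the topological Radon theorem, a device from Blagojević, Frick and Ziegler [3]. The upper bound combines soft thresholding, general position and random sign features. Zhang [18] used such features for approximate calibration of the Jaccard loss.

Once $n\ge k+3$, further classes do not raise the floor. In particular, for $k\ge3$, no admissible network on $[0,1]^k$ is calibrated for subset accuracy, but $\varepsilon=1/(4k)$ gives floor at most $3/k$ with $O(k^3)$ scores.

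**Free unary terms.** Say that a network has a *free unary term* if

$$
\mathcal V=\mathbb R^k\times\mathcal W,\qquad \Phi((u,w),p)=\langle u,p\rangle+\Psi(w,p),
$$

and $\Omega-\Psi(w,\cdot)$ is strictly convex for each $w$. With a strictly convex regularizer, this covers the unary, pairwise and input-concave SPEN models of [4].

**Proposition 4 (Floors with a free unary term).** *Consider such a network with $\mathcal C=\operatorname{conv}\mathcal Y$, and any decoder.*

1. **Equal means:** *if $\mathbb E_qY=\mathbb E_{q'}Y$, then the floor for any $L$ is at least $\min_a\max\{\delta_L(a,q),\delta_L(a,q')\}$.*
2. **Cube:** *if $\mathcal Y=\{0,1\}^k$ and $k\ge2$, then the zero-one floor is at least $1/2$.*
3. **Any encoding:** *if $\mathcal Y$ is any set of $2^k$ points in $\mathbb R^k$ and $k\ge14$, then the zero-one floor is at least $1/7$.*

We prove this in Appendix A.4. Item 2 reflects the known gap between marginal and joint modes [6]. Item 3 shows that the gain from a constant to about $2/k$ cannot come from a better label code in a bilinear model. Any concave energy that achieves it must give up the free unary term.

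## 5 The pairwise loss

**The optimal rate.** On $\mathcal Y=\{-1,1\}^m$, with $m\ge2$, consider

$$
L_{\rm pair}(a,y)=\binom m2^{-1}\sum_{i<j}\mathbf 1[a_ia_j\ne y_iy_j]=\frac{m^2-\langle a,y\rangle^2}{2m(m-1)}. \tag{3}
$$

This is one minus the Rand index for partitions into at most two clusters. Its risk depends only on second moments, which makes it a natural target for pairwise energies. The width does not depend on how the labels are placed in $\mathbb R^k$, so $k$ may differ from $m$.

**Proposition 5 (Width of the pairwise loss).** *There is an absolute constant $c>0$ such that the following hold.*

1. **Threshold:** *$w_k(L_{\rm pair})=0$ if and only if $k\ge\binom m2$.*
2. **Rate:** *if $m\le k\le cm^2$, then $cm/k\le w_k(L_{\rm pair})\le2m/k$.*

The proof, in Appendix A.5, does not optimize $c$. Together, the two items show that all admissible networks on $[-1,1]^m$, $m\ge4$, have floor at least an absolute positive constant. Exact calibration requires the full dimension of the correlation polytope.

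**Relation with the existing guarantee.** The loss (3) has an affine decomposition in the features $(p,pp^\top)$ of the pairwise model of [4]. One might therefore expect [4, Proposition 4] to apply. That proposition rests on the inequality

$$
f(v)-\inf_{\mathcal V}f\ge\|\nabla f(v)\|^2/(2M)
$$

for $M$-smooth $f$. This holds when $\mathcal V=\mathbb R^d$, as assumed in [4, §4], but it can fail when a gradient step leaves $\mathcal V$. The pairwise model confines its matrix to the negative semidefinite cone, and the conclusion does fail there. Take $m=2$, with $q$ uniform on $\pm(1,1)$ and $q'$ uniform on $\pm(1,-1)$. Proposition 4 gives floor $1$.

Calibration for the Hamming loss, which is used in the experiments of [4], is unaffected, since it needs only a gradient step in $u$. For the pairwise loss with $m\ge4$, Proposition 5 shows that no other admissible network on the cube restores the guarantee.

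## 6 Nonconvex losses

Without convexity in $v$, global minimizers may jump as $q$ varies. Gradient methods nevertheless face the same obstruction.

Let the network be well-posed, with $\mathcal V$ compact and convex. Assume that $\nabla_1\Phi$ exists and is jointly continuous for $v$ in a neighborhood of $\mathcal V$. The envelope theorem [4, Proposition 1] gives the continuous risk gradient

$$
\nabla R(v,q)=\nabla_1\Phi(v,p(v))-\mathbb E_q\nabla_1\Phi(v,Y).
$$

Any fixed number of projected gradient steps, with fixed initialization and step sizes, produces a continuous function of $q$. Its worst-case regret is thus at least $w_k(L)$.

Stationary points need not admit a continuous selection, but our two lower bounds hold for them too. Call $v$ *stationary for $q$* if $\langle\nabla R(v,q),v'-v\rangle\ge0$ for all $v'\in\mathcal V$.

**Proposition 6 (Stationary points).** *Under these assumptions, for every decoder there are $q\in\triangle$ and $v$ stationary for $q$ such that $\delta_L(D(p(v)),q)$ is at least*

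1. *$w_k(L_{01})$, for the zero-one loss;*
2. *$cm/k$, for the pairwise loss with $m\le k\le cm^2$.*

The proof is deferred to Appendix A.6. Stationary points of the networks in Proposition 2, item 2, are minimizers. Hence, under (P), the first bound is sharp and the second is sharp up to a constant factor.

## 7 Conclusion

The inference dimension determines the best regret floor of an admissible energy network. For the zero-one loss, suitable concave energies lower the floor from a constant to about $2/k$, and no further. For the pairwise loss, a constant floor remains whenever inference takes place on the cube.

Our upper bounds are statistical. We do not claim efficient decoding, efficient projection onto $\mathcal V$, or a small constant $K$. Whether a computationally efficient network can reach floor $O(1/k)$ remains open.

## A Proofs

### A.1 Proof of Proposition 1 (realization)

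Put $\eta'=\eta/4$. Triangulate $\mathcal M$ finely, with all $\psi(y)$ among the vertices, and replace $H$ by its piecewise linear interpolant. This changes $H$ by at most $\eta'$, keeps its values in $\mathcal C$, and preserves each $H(\psi(y))$. Let $\kappa$ be a Lipschitz constant of the new $H$.

**Hidden units.** Since $y$ is a vertex, there is $a_y$ with $\langle a_y,y-p\rangle>0$ for all $p\in\mathcal C\setminus\{y\}$. For $\tau>0$, set

$$
b_y(p)=\big(1-\langle a_y,y-p\rangle/\tau\big)_+^2,\qquad \mathcal C_0=\{p\in\mathcal C: b_y(p)=0\text{ for all }y\}.
$$

Choose $\tau$ so small that $b_y(y')=\mathbf 1[y=y']$ for all labels, and every point of $\mathcal C$ is within $\eta'$ of $\mathcal C_0$. The second condition can be met because, for an interior point $o$ and any $\lambda\in(0,1)$, we have $(1-\lambda)\mathcal C+\lambda o\subseteq\mathcal C_0$ once $\tau\le\lambda\min_y\langle a_y,y-o\rangle$.

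**Scores.** Let $c_y=\|H(\psi(y))-y\|^2$. For $\nu\in\mathcal M$, define $v_\nu=(H(\nu),s(\nu))$, where

$$
s_y(\nu)=\kappa^2\|\nu-\psi(y)\|^2+c_y-\tfrac12\|H(\nu)-y\|^2.
$$

These numbers are nonnegative, since $\frac12\|H(\nu)-y\|^2\le\|H(\nu)-H(\psi(y))\|^2+c_y$. Let $\mathcal V=\operatorname{conv}\{v_\nu:\nu\in\mathcal M\}$, which is compact.

The function $F(v,p)=\Omega(p)-\Phi(v,p)$ is affine in $v$ and $1$-strongly convex in $p$. Moreover,

$$
F(v_\nu,p)+\tfrac12\|H(\nu)\|^2=\tfrac12\|p-H(\nu)\|^2+\sum_ys_y(\nu)b_y(p). \tag{4}
$$

The right-hand side is nonnegative. It equals $\kappa^2\|\nu-\psi(y)\|^2+c_y$ at a label $y$, and $\frac12\|p-H(\nu)\|^2$ on $\mathcal C_0$.

**1. Prediction.** Fix $q$ and write $\mu=\mu(q)$. Choose $z\in\mathcal C_0$ within $\eta'$ of $H(\mu)$, and put

$$
B=\mathbb E_q\big[\kappa^2\|\mu-\psi(Y)\|^2+c_Y\big],\qquad J(v)=\mathbb E_qF(v,Y)-F(v,z).
$$

By (4) and the bias-variance decomposition,

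$$
J(v_\nu)=B+\kappa^2\|\nu-\mu\|^2-\tfrac12\|z-H(\nu)\|^2\ge B-\eta'^2.
$$

The inequality uses $\frac12\|z-H(\nu)\|^2\le\|z-H(\mu)\|^2+\kappa^2\|\nu-\mu\|^2$. As $J$ is affine, the same bound holds on all of $\mathcal V$. Strong convexity then gives

$$
R(v,q)=J(v)+F(v,z)-F(v,p(v))\ge B-\eta'^2+\tfrac12\|z-p(v)\|^2.
$$

On the other hand, (4) gives $R(v_\mu,q)\le B$. Hence $\|z-p(v)\|^2\le2\delta_\Phi(v,q)+2\eta'^2$. The distance from $p(v)$ to the original $H(\mu)$ is therefore at most $\sqrt{2\delta_\Phi(v,q)}+(2+\sqrt2)\eta'$, which proves the claim.

**2. Score dimension.** With $u=H(\nu)$ and $\zeta=\kappa^2\|\nu\|^2-\frac12\|u\|^2$, we have

$$
s_y(\nu)=\zeta-2\kappa^2\langle\nu,\psi(y)\rangle+\langle u,y\rangle+\text{a constant depending on }y.
$$

Thus $v_\nu$ is an affine function of $(u,\nu,\zeta)\in\mathbb R^{k+j+1}$.

**3. Zero loss.** If $H(\psi(y))=y$, the nonnegative expression (4) vanishes at $\nu=\psi(y)$ and $p=y$. So $p(v_{\psi(y)})=y$. ∎

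### A.2 Proof of Proposition 2 (the optimal floor is the width)

**1. Lower bound.** The function $R^*(q)=\inf_vR(v,q)$ is upper semicontinuous, as an infimum of linear functions. If $q_i\to q$, then $q_i\ge(1-\tau_i)q$ coordinatewise for some $\tau_i\to0$. Since the loss is nonnegative,

$$
R(v,q_i)\ge(1-\tau_i)R(v,q)\quad\text{for all }v. \tag{5}
$$

Hence $R^*$ is also lower semicontinuous, and $\delta_\Phi(v,\cdot)$ is continuous for each $v$.

Fix $\eta>0$. The open sets $U_v=\{q:\delta_\Phi(v,q)<\eta\}$ cover $\triangle$. Take a finite subcover $U_{v_1},\dots,U_{v_N}$ and a subordinate partition of unity $\lambda_1,\dots,\lambda_N$. By convexity of the loss, $v(q)=\sum_i\lambda_i(q)v_i$ satisfies $\delta_\Phi(v(q),q)<\eta$.

The map $h(q)=p(v(q))$ is continuous, so $\sup_q\delta_L(D(h(q)),q)\ge w_k(L)$. Letting $\eta\downarrow0$ proves item 1.

We also justify the remark in §2. Take $(v_i,q_i)$ with $\delta_\Phi(v_i,q_i)\to0$, regret tending to the floor, and $q_i\to q$. By (5) and the continuity of $R^*$, we get $\delta_\Phi(v_i,q)\to0$. The regret at $q$ still tends to the floor.

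**2. Upper bound.** We first make decoding stable under small errors.

**Lemma 1.** *Let $h:\triangle\to\mathcal C$ be continuous, and suppose that some decoder $D_0$ satisfies $\delta_L(D_0(h(q)),q)\le w$ for all $q$. For every $\varepsilon>0$, there are $\rho>0$ and a Borel decoder $D$ such that $\delta_L(D(p),q)\le w+\varepsilon$ whenever $\|p-h(q)\|<\rho$.*

*Proof.* The sets $Z_a=h(\{q:\delta_L(a,q)\ge w+\varepsilon\})$ are compact. They have no common point, because $p\notin Z_{D_0(p)}$. Put $f_a(p)=\min\{1,\operatorname{dist}(p,Z_a)\}$, with $f_a=1$ if $Z_a$ is empty. By compactness, $\rho=\min_{p\in\mathcal C}\max_af_a(p)>0$.

Let $D(p)$ maximize $f_a(p)$, breaking ties in a fixed order. If $\|p-h(q)\|<\rho$, then $h(q)\notin Z_{D(p)}$, as required. ∎

Now suppose that $h=H\circ\mu$ in Lemma 1, and apply Proposition 1 with $\eta=\rho/2$. If $\delta_\Phi(v,q)<\rho^2/8$, then $\|p(v)-h(q)\|<\rho$. Since regrets are at most $1$, in all cases

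$$
\delta_L(D(p(v)),q)\le w+\varepsilon+8\rho^{-2}\delta_\Phi(v,q). \tag{6}
$$

To obtain (2), choose $(h,D_0)$ with worst-case regret at most $w_k(L)+\varepsilon/2$. Translate and shrink the image of $h$ into $\mathcal C$, adjusting $D_0$ accordingly. Then use (6) with $\psi(y)=e_y$ and with $\varepsilon/2$ in place of $\varepsilon$.

**3. Uniqueness is needed.** Let $\mathcal C=[1,2n]$ and $\Omega=0$. Place the labels at $n$ of the integer nodes, and assign to each label $a$ one of the remaining nodes $z_a$. Let $\Phi(v,\cdot)$ interpolate linearly between node values $v\in\mathbb R^{2n}$.

Define $v(q)$ to have value $-\delta_L(a,q)^2$ at $z_a$, and value $-2-2n\|q-e_y\|^2$ at the label $y$. Let $\mathcal V$ be the convex hull of these vectors. For any $v\in\mathcal V$, a node nearest to a maximizer is itself a maximizer and is some $z_a$. Decode it as $a$.

Write $v=\mathbb E\,v(q')$ for a random $q'\in\triangle$, and put $\beta=n\,\mathbb E\|q'-q\|^2$. The decoded label $a$ minimizes $\mathbb E\,\delta_L(a,q')^2$. Each $\delta_L(a',\cdot)$ is $\sqrt n$-Lipschitz, so comparison with a label optimal for $q$ shows that this minimum is at most $\beta$. Therefore

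$$
\delta_\Phi(v,q)\ge R(v,q)-R(v(q),q)=2\beta-\mathbb E\,\delta_L(a,q')^2\ge\beta .
$$

Finally, $\delta_L(a,q)\le\mathbb E\,\delta_L(a,q')+\sqrt\beta\le2\sqrt\beta$. ∎

### A.3 Proof of Proposition 3 (zero-one loss)

**Antipodal certificates.** A *certificate of level $w$* consists of an integer $j\ge k$ and continuous maps $Q:S^j\to\triangle$ and $g:S^j\to\mathbb R^{j-k}$ such that

$$
g(x)=g(-x)\quad\Longrightarrow\quad\max\{\delta_L(a,Q(x)),\delta_L(a,Q(-x))\}\ge w\ \text{ for all }a .
$$

When $j=k$, the premise always holds and we omit $g$. The Borsuk–Ulam theorem states that every continuous map $S^j\to\mathbb R^j$ agrees on some antipodal pair [12]. Applying it to $(h\circ Q,g)$ shows that a certificate of level $w$ implies $w_k(L)\ge w$.

**Lower bounds.** Suppose that $n\ge j+2$, and select $j+2$ labels. Identify $S^j$ radially with

$$
\Big\{x\in\mathbb R^{j+2}:\ \sum_ix_i=0,\ \|x\|_1=2\Big\},
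$$

and let $Q(x)=x_+$. The distributions $Q(x)$ and $Q(-x)$ have disjoint supports. Every label has probability zero under one of them, and its regret there is the largest probability of that distribution.

For $j=k$, both supports have size at most $k+1$. This is a certificate of level $1/(k+1)$.

For $j=k+1$, take $g(x)=\|Q(x)\|_\infty$. One support has size at most $\lfloor(k+3)/2\rfloor=t$. If $g(x)=g(-x)$, both largest probabilities are therefore at least $1/t$. This is a certificate of level $1/t$.

**Upper bounds for $n\le k+2$.** If $n\le k+1$, then $\triangle$ embeds in $\mathbb R^k$ and the width is zero.

If $n=k+2$, write $q=(q_0,x)$ with $x\in\mathbb R^{k+1}$, and let $\bar x$ be the average coordinate of $x$. Define

$$
h(q)=\big(\|x\|_\infty-q_0\big)_+\,(x-\bar x\mathbf 1)\ \in\ \mathbf 1^\perp\cong\mathbb R^k .
$$

Decode the origin as label $0$, and any other point as the index of a largest coordinate. If $h(q)\ne0$, the decoded label is a mode. If $h(q)=0$, either label $0$ is a mode, or $x$ is constant and $\|q\|_\infty=\bar x\le1/(k+1)$. The regret is thus at most $1/(k+1)$.

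**Upper bound for arbitrary $n$.** For now, the labels may be any distinct points of a $k$-dimensional compact convex set $\mathcal C$. Let $\mathcal K\subseteq\triangle$ be the simplicial complex of distributions with at most $t-1$ atoms.

We first construct a continuous injection $\iota:\mathcal K\to\mathcal C$ with $\iota(e_y)=y$. Take the barycentric subdivision of $\mathcal K$. Send each $e_y$ to $y$, send the other vertices to generic points of $\mathcal C$, and extend linearly. Any two simplices of the subdivision have together at most $2(t-1)\le k+1$ vertices, of which at most two are point masses. The images of these vertices are affinely independent, so $\iota$ is injective.

Next, fix $0<\varepsilon\le1/4$ and let $j=\lceil4\varepsilon^{-2}\ln n\rceil$. Draw the vectors $\psi(y)$ independently and uniformly from $\{\pm j^{-1/2}\}^j$. By Hoeffding's inequality, a given pair of distinct labels has $|\langle\psi(y),\psi(y')\rangle|>\varepsilon$ with probability at most $2/n^2$. Hence some draw has no such pair. For that draw,

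$$
|\langle\psi(y),\mu(q)\rangle-q_y|\le\varepsilon\quad\text{for all }y,q .
$$

For $\mu\in\mathcal M$, set

$$
x_y=\big(\langle\psi(y),\mu\rangle-1/t-\varepsilon\big)_+,\qquad\theta=\min\{1,\|x\|_\infty/\varepsilon\}.
$$

If $\mu=\mu(q)$ and $x_y>0$, then $q_y>1/t$. So $x$ has at most $t-1$ nonzero entries. Fix $o\in\mathcal C$ and define

$$
H(\mu)=\theta\,\iota(x/\|x\|_1)+(1-\theta)\,o,
$$

with $H(\mu)=o$ when $x=0$. This map is continuous because $\iota$ is bounded. Let $D_0(\iota(\pi))$ be a mode of $\pi$ for $\pi\in\mathcal K$, and define $D_0$ arbitrarily elsewhere.

If $\theta=1$, the decoded label maximizes $\langle\psi(y),\mu(q)\rangle$ and has regret at most $2\varepsilon$. If $\theta<1$, then $\|q\|_\infty<1/t+3\varepsilon$, which bounds the regret of every label. Letting $\varepsilon\downarrow0$ gives $w_k(L_{01})\le1/t$ and completes item 1.

**Few scores suffice.** Under (P), apply (6) to this $H$ with $w=1/t+3\varepsilon$. Proposition 1 bounds the score dimension. Since $1-1/t-\varepsilon\ge\varepsilon$, we have $H(\psi(y))=y$, so zero loss is attained on each label. ∎

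### A.4 Proof of Proposition 4 (free unary terms)

**1. Equal means.** Suppose first that the common mean $\mu$ lies in the relative interior of $\mathcal C$. Let $f_w=\Omega-\Psi(w,\cdot)$, extended by $+\infty$ outside $\mathcal C$. Then

$$
R((u,w),q)=f_w^*(u)-\langle u,\mu\rangle+\mathbb E_qf_w(Y).
$$

For fixed $w$, any $u$ in the nonempty subdifferential $\partial f_w(\mu)$ minimizes this expression and gives $p(u,w)=\mu$. Choosing $w$ nearly optimal, we obtain scores with prediction $\mu$ and arbitrarily small excess risk at $q$. The same holds at $q'$. The floor is therefore at least the regret of $D(\mu)$ at each of the two distributions.

In general, mix both distributions with the uniform distribution, and let its weight tend to zero.

**2. Cube.** Apply item 1 to the uniform distributions on two different pairs of opposite vertices.

**3. Any encoding.** For each three-element set $S\subset\mathcal Y$, the set $\frac27\sum_{y\in S}y+\frac17\mathcal C$ lies in $\mathcal C$. It occupies at least a fraction $7^{-k}$ of the volume of $\mathcal C$, measured in its affine hull. For $k\ge14$ we have $\binom{2^k}{3}>7^k$, so two of these sets meet.

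After cancelling common labels, we obtain disjoint sets $T,T'$ of the same size $i\in\{1,2,3\}$, and $\pi,\pi'\in\triangle$, such that

$$
q=\frac{2\cdot\mathbf 1_T+\pi}{2i+1}\qquad\text{and}\qquad q'=\frac{2\cdot\mathbf 1_{T'}+\pi'}{2i+1}
$$

have the same mean. A label outside $T$ has regret at least $1/(2i+1)\ge1/7$ at $q$, and likewise for $T'$ and $q'$. Item 1 applies. ∎

### A.5 Proof of Proposition 5 (pairwise loss)

**Threshold.** If $k\ge\binom m2$, let $h$ report the moments $\mathbb E_qY_iY_j$. These determine the risk, so the width is zero.

Otherwise, view $S^k$ as a great sphere in $\mathbb R^{\binom m2}$. Put $f_x(y)=\sum_{i<j}x_{ij}y_iy_j$ and $Q(x)_y=2^{-m}(1+f_x(y)/m)$. This is a distribution with $\mathbb EY_iY_j=x_{ij}/m$. By (3), every label $a$ satisfies

$$
\delta_L(a,Q(x))+\delta_L(a,Q(-x))=\frac{\max f_x-\min f_x}{m^2(m-1)}.
$$

The right-hand side is continuous and positive on $S^k$. So $Q$ is a certificate of positive level.

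**Upper bound on the rate.** Let $r=\lceil k/(2m)\rceil$ and $\Sigma=\mathbb E_qYY^\top/m$. This matrix is positive semidefinite with trace $1$. Let $T=(\Sigma-I/r)_+$, where the positive part acts on eigenvalues. Then $T$ is continuous in $q$, has rank at most $r-1$, and satisfies $0\preceq\Sigma-T\preceq I/r$.

If $a$ maximizes $a^\top Ta$ over $\mathcal Y$, then $z^\top\Sigma z-a^\top\Sigma a\le m/r$ for all $z\in\mathcal Y$. By (3), its regret is at most

$$
\frac{m}{2(m-1)r}\le\frac1r\le\frac{2m}k .
$$

It remains to encode $T$ continuously and injectively in $\mathbb R^k$. Differences of such matrices have the form $AA^\top-BB^\top$, with $(A,B)$ in a space of dimension $2m(r-1)<k$. Consider the triples $(A,B,\Lambda)$ in which this difference is nonzero and is annihilated by a linear map $\Lambda$ into $\mathbb R^k$. They form a manifold of smaller dimension than the space of all $\Lambda$. Hence almost every $\Lambda$ annihilates no nonzero difference, and we take $h(q)=\Lambda(T)$.

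**Lower bound on the rate.** Let $c=10^{-6}$, $N=\lfloor m/2\rfloor\ge m/3$, and now $r=\lceil4k/N\rceil$. For $m\le k\le cm^2$, we have $r\le5k/N\le15k/m$ and $r\le N/6400$. We need two ingredients.

The first is a Kashin-type sign matrix [10]: there is $G\in\{-1,1\}^{N\times r}$ with

$$
0.65\le\|G\xi\|_1/N\le1.05\quad\text{for all unit vectors }\xi\in\mathbb R^r. \tag{7}
$$

To see this, take independent uniform rows $G_i$. The Khinchin inequality [17] gives $1/\sqrt2\le\mathbb E|\langle G_1,\xi\rangle|\le1$. Symmetrization and contraction [11, Lemma 6.3 and Theorem 4.12] each cost a factor of $2$. With independent signs $\epsilon_i$, they give

$$
\mathbb E\sup_{\|\xi\|=1}\Big|\frac{\|G\xi\|_1}N-\mathbb E|\langle G_1,\xi\rangle|\Big|
\le\frac4N\,\mathbb E\Big\|\sum_i\epsilon_iG_i\Big\|\le4\sqrt{r/N}\le0.05 .
$$

Some realization therefore satisfies (7).

The second is a continuous odd map $X:S^k\to[-1,1]^{N\times r}$ such that at most $k$ entries of each $X(x)$ differ from $\pm1$. Choose $Nr$ linear forms on $\mathbb R^{k+1}$, any $k+1$ of which are independent. At each $x\in S^k$, at most $k$ of them vanish. By compactness, their $(k+1)$-st smallest absolute value is at least some $\tau>0$ throughout $S^k$. Divide the forms by $\tau$ and clip them to $[-1,1]$ to obtain $X$. Since $k/r\le N/4$, some column of $X(x)$ has $\ell_1$ norm at least $3N/4$.

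Define $Q(x)$ as the law of the following vector $Y$. Draw $l$ uniformly from $\{1,\dots,r\}$, and let the first $N$ coordinates be column $l$ of $G$. Given $l$, the next $N$ coordinates are independent signs whose means form column $l$ of $X(x)$. If $m$ is odd, the last coordinate is an independent uniform sign. The map $Q$ is continuous.

Fix $x$. For a label $a$ whose first two blocks are $\alpha,\beta\in\{-1,1\}^N$, put $A_\alpha=G^\top\alpha/N$ and $B_\beta=X(x)^\top\beta/N$. The variance of $\langle a,Y\rangle$ given $l$ does not depend on $a$, so

$$
\mathbb E_{Q(\pm x)}\langle a,Y\rangle^2=\frac{N^2}r\|A_\alpha\pm B_\beta\|^2+\text{a term independent of }a .
$$

By (7), $\|A_\alpha\|\le1.05$ for all $\alpha$. The large column of $X(x)$ shows that $\sigma=\max_\beta\|B_\beta\|\ge3/4$.

The maximum $W=\max_{\alpha,\beta}\|A_\alpha\pm B_\beta\|^2$ is the same for both signs. Choose $\beta$ attaining $\sigma$, let $\xi=B_\beta/\sigma$, and let $\alpha$ be a sign vector of $G\xi$. Projecting $A_\alpha+B_\beta$ onto $\xi$ and using (7) gives $W\ge(\sigma+0.65)^2$.

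By (3) and the parallelogram identity, every label $a$ satisfies

$$
\begin{aligned}
\delta_L(a,Q(x))+\delta_L(a,Q(-x))
&=\frac{N^2}{m(m-1)r}\big(W-\|A_\alpha\|^2-\|B_\beta\|^2\big)\\
&\ge\frac1{9r}\big(1.3\,\sigma+0.65^2-1.05^2\big)\ \ge\ \frac1{36r}.
\end{aligned}
$$

Thus $Q$ is a certificate of level $1/(72r)\ge m/(1080k)\ge cm/k$. ∎

### A.6 Proof of Proposition 6 (stationary points)

We combine the Brouwer and Borsuk–Ulam theorems. The proof adapts the parity argument of [12, §2.2]; see [16] for related parametrized results.

**Lemma 2.** *Let $\mathcal V\subset\mathbb R^d$ be nonempty, compact and convex. Let $T:S^j\times\mathcal V\to\mathcal V$ and $f:S^j\times\mathcal V\to\mathbb R^j$ be continuous. Then there are $x,v,v'$ with*

$$
T(x,v)=v,\qquad T(-x,v')=v',\qquad f(x,v)=f(-x,v').
$$

*Proof.* Extend $T$ and $f$ to $S^j\times\mathbb R^d$ by projecting the second argument onto $\mathcal V$. Fix $v_0\in\mathcal V$. On $S^j\times\mathbb R^d\times\mathbb R^d$, define

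$$
\begin{aligned}
\Gamma_0(x,v,v')&=\big((x_1,\dots,x_j),\ v-v_0,\ v'-v_0\big),\\
\Gamma_1(x,v,v')&=\big(f(x,v)-f(-x,v'),\ v-T(x,v),\ v'-T(-x,v')\big).
\end{aligned}
$$

Both maps are equivariant for the free involution $(x,v,v')\mapsto(-x,v',v)$ on the domain and the linear involution $(z,v,v')\mapsto(-z,v',v)$ on the target. They therefore define sections of a vector bundle of rank $j+2d$ over the quotient manifold, which also has dimension $j+2d$.

By convexity of $\mathcal V$, all zeros of the homotopy $(1-\lambda)\Gamma_0+\lambda\Gamma_1$ lie in the compact set $S^j\times\mathcal V\times\mathcal V$. On the quotient, $\Gamma_0$ has exactly one zero, and it is nondegenerate.

Suppose that $\Gamma_1$ has no zero. On a compact neighborhood of the zeros, approximate the homotopy by a smooth one that is transverse to the zero section and still starts at $\Gamma_0$. A close enough approximation has no zeros on the boundary of that neighborhood or at $\lambda=1$. Its zero set is then a compact one-dimensional manifold with exactly one boundary point, which is impossible. Hence $\Gamma_1$ has a zero. ∎

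Let $(Q,g)$ be a certificate of level $w$, and let $\Pi_{\mathcal V}$ be the Euclidean projection onto $\mathcal V$. Apply Lemma 2 to

$$
T(x,v)=\Pi_{\mathcal V}\big(v-\nabla R(v,Q(x))\big),\qquad f(x,v)=\big(p(v),g(x)\big).
$$

We obtain $v$ stationary for $Q(x)$ and $v'$ stationary for $Q(-x)$, with $p(v)=p(v')$ and $g(x)=g(-x)$. Both scores decode to the same label, and that label has regret at least $w$ at one of the two distributions.

The certificates of Appendices A.3 and A.5 now give both bounds. In the remaining case $n\le k+1$, the claimed bound is zero, and a stationary point exists because $R(\cdot,q)$ attains its minimum on $\mathcal V$. ∎
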